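Claude

*Autonomous unpublished manuscript*

*Research article*

# Gibbs normalizability with bilinear couplings and power damping: universality for convex semialgebraic sets

**Abstract:** For two nonnegative variables with an attractive bilinear coupling and power damping, Aljohani and Alhawiti determined which linear fields give a finite partition function. This paper shows how far such a description can extend to higher dimensions. We consider Gibbs weights on $[0,\infty)^n$ with bilinear couplings of either sign and one damping power of rational order greater than one per coordinate. As the model and its dimension vary, the affine sections of the set of normalizing fields are exactly the convex semialgebraic sets, whether open, closed, or neither. The orders $3/2$, $3$, and $4$ suffice, even when every two-coordinate restriction is normalizable for all fields. In contrast, if no attractive pair has conjugate orders other than $(2,2)$, every section has polyhedral closure. With the orders $3/2$ and $3$ alone, an explicit model in dimension $30$ has a set of normalizing fields with no semidefinite representation. For the three orders and rational coefficients, deciding normalizability is hard for the universal theory of the reals. When the orthant is replaced by its integer points, the same question is undecidable in some fixed dimension.

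**Keywords:** Gibbs measures; normalizability; bilinear interactions; natural parameter space; semialgebraic sets; universality

**Mathematics Subject Classification:** 94A17, 62B10, 14P10, 52A20, 68Q17

## 1. Introduction

To specify a Gibbs family on an unbounded state space, one must say which parameters give a finite partition function. General theory shows that the admissible linear fields form a convex set [2]. For a concrete pairwise model one hopes for much more, such as a short list of linear inequalities.

Aljohani and Alhawiti [1] obtained such a list for the weight
$$\exp(\gamma xy-\alpha x^p-\alpha' y^q-\beta_1x-\beta_2y),\qquad x,y\ge0,$$
with $\gamma,\alpha,\alpha'>0$ and $p,q>1$. By their Theorem 4.1 and Proposition 4.3, the normalizing fields $(\beta_1,\beta_2)$ form the empty set, the plane, or an open half-plane, possibly with half of its boundary line. For quadratic exponents in dimension $n$, they gave a copositivity criterion, complete away from a degenerate boundary, and proved co-NP-hardness. For other damping orders in dimension $n$, their diagnostic guide [1, Remark 7.12] offers the two-dimensional test, applied pair by pair.

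This paper asks what a complete criterion would have to describe for the energies
$$E(\omega)=\sum_{i=1}^n\alpha_i\omega_i^{p_i}-\sum_{i<j}\gamma_{ij}\omega_i\omega_j,\qquad \omega\in[0,\infty)^n. \tag{1.1}$$
It would have to describe every convex set definable by polynomial inequalities, including the exact part of the boundary that belongs to the set.

### Main contributions

All damping orders are rational and greater than one.

- (i) A universality theorem: The affine sections of the sets of normalizing fields of (1.1) are exactly the convex semialgebraic sets. The orders $3/2,3,4$ suffice, with every pairwise test passed strictly (Theorem 3.1).
- (ii) An entropic consequence: Every closed convex semialgebraic cone is the set of shifts of the mean of a linear statistic that cost no relative entropy, for a suitable Gibbs law of this form (Corollary 3.7).
- (iii) A positive counterpart: If no attractive pair has $1/p_i+1/p_j=1$ with $p_i\ne2$, every section has polyhedral closure (Theorem 4.1). Each excluded pair of orders produces a curved section in dimension five (Example 5.1).
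- (iv) An explicit model in dimension $30$, with orders $3/2$ and $3$, whose normalizing fields have no semidefinite representation (Example 5.2).
- (v) Two lower bounds for the orders $3/2,3,4$ and rational coefficients: Normalizability is $\forall\mathbb R$-hard on the orthant and undecidable on its integer points (Theorem 6.1).

The mechanism is a cancellation. Two critical attractions remove the cubic damping of a coordinate $x$. What remains, together with the quartic damping of a second coordinate $z$, is the square $(x-z^2)^2$. Mass can then escape along a parabola. Bilinear couplings impose linear relations among many such parabolas, and this lets us prescribe the whole escape set.

### Scope

The universal models have couplings of both signs, and their dimension depends on the set being realized. They rely on an exact cancellation, as the equality case in [1] does, so they say nothing about generic coefficients. We do not address the degenerate quadratic boundary left open in [1].

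Normalizability restrictions for pairwise models on positive variables go back to Besag [3]; see also [4]. Sturmfels and Telek [5] relate copositivity to the convergence of Feynman integrals. Curved parameter spaces are classical for other carrier measures, as in the Wishart family. The issue here is what the rigid form (1.1) permits.

Several tools are borrowed. The semialgebraicity half of Theorem 3.1 is a short deduction from the volume theorem of Comte, Lion, and Rolin [6]. Building arbitrary equations from elementary relations is the method of Mnëv's universality theorem [8]. The use of addition with one curved relation is studied in [9], and repeated squaring is a standard device in such reductions [10]. Lemma 4.2 collects known facts about quadratic forms [11, 12]. Convex semialgebraic sets without semidefinite representations were first found by Scheiderer [13], and Example 5.2 uses the example of Bodirsky, Kummer, and Thom [14].

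### What was known, what was open, and what is settled here

Known: The two-dimensional classification and the quadratic criterion of [1].

Open: Which sets of normalizing fields arise when nonquadratic damping is combined with many coordinates. We answer this up to affine sections. Table 1 places the results side by side.

**Table 1.** Normalizing fields for different classes of energies.

| Class | Normalizing fields | Source |
|---|---|---|
| Two coordinates, attractive coupling | Closure is empty, a half-plane, or the plane | [1] |
| Quadratic exponents | Decided by copositivity and signs on the zero cone, except on a boundary | [1] |
| No attractive non-Gaussian critical pair | Every section has polyhedral closure | Theorem 4.1 |
| Orders $3/2,3$ | May have no semidefinite representation | Example 5.2 |
| Orders $3/2,3,4$ | Every convex semialgebraic set is a section | Theorem 3.1 |

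Section 2 gives the definitions and a normalizability criterion. Section 3 proves universality, and Section 4 proves the polyhedral counterpart. Section 5 contains the explicit examples, and Section 6 treats the decision problems. Limitations and open questions come last.

## 2. Setup and notation

Write $Q_n=[0,\infty)^n$, $\mathbb N=\{0,1,\dots\}$, and $t_\pm=\max\{\pm t,0\}$, coordinatewise for vectors. The norm $|\cdot|$ is Euclidean. Positive constants $c,C$ may change from line to line. They may depend on the model and the field, but not on the point of the state space. We write $a\asymp b$ for $cb\le a\le Cb$. A continuous function is *coercive* if its sublevel sets are bounded.

**Definition 2.1** (Models and sections). A *model* is an energy (1.1) with $\alpha_i>0$, $\gamma_{ij}=\gamma_{ji}\in\mathbb R$, and rational orders $p_i>1$. For a field $\beta\in\mathbb R^n$, put
$$E_\beta(\omega)=E(\omega)+\beta^\top\omega,\qquad Z(\beta)=\int_{Q_n}e^{-E_\beta},\qquad \mathcal N(E)=\{\beta:Z(\beta)<\infty\}.$$
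A *section* is a set $\{\theta\in\mathbb R^d:\beta(\theta)\in\mathcal N(E)\}$, where $\theta\mapsto\beta(\theta)$ is injective and affine.

A pair $\{i,j\}$ is *attractive* if $\gamma_{ij}>0$. It is *subcritical*, *critical*, or *supercritical* when $1/p_i+1/p_j$ is less than, equal to, or greater than one, respectively. It is *Gaussian* if $p_i=p_j=2$.

A model is *basic* if its orders lie in $\{3/2,3,4\}$ and its restriction to each two-dimensional coordinate face is normalizable for every field.

A set is *semialgebraic* if it is a finite Boolean combination of real polynomial inequalities, and a function is semialgebraic if its graph is. We use three published facts.

- **(S1)** Sets defined from semialgebraic sets by real quantifiers are semialgebraic. A closed semialgebraic set is a finite union of sets $\{P_1\ge0,\dots,P_s\ge0\}$ with polynomial $P_i$ [15, Section 2.2 and Theorem 2.7.2].
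- **(S2)** If $f,g$ are continuous semialgebraic functions on a closed semialgebraic set and $g$ vanishes wherever $f$ does, then $|g(u)|^N\le C(1+|u|)^{N'}|f(u)|$ for some positive integers $N,N'$. This is the Łojasiewicz inequality [15, Theorem 2.6.6 and Proposition 2.6.2].
- **(S3)** For a semialgebraic family of sets $A_t$, the parameters $t$ with $\operatorname{vol}A_t<\infty$ form a semialgebraic set. On that set the volume is a polynomial in positive globally subanalytic functions and their logarithms [6]; see [7, Section 1.5]. In particular, if $t$ is real and all the volumes are finite, they grow at most polynomially as $t\to\infty$.

The next lemma is a standard property of semialgebraic families.

**Lemma 2.2** (Uniform growth exponent). *Let $\psi:\mathbb R^d\times[1,\infty)\to\mathbb R$ be semialgebraic. There is a rational $a>0$ such that, for each $\theta$ with $\psi(\theta,r)\to\infty$ as $r\to\infty$, one has $\psi(\theta,r)\ge r^a$ for all sufficiently large $r$.*

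*Proof.* Describe the graph by sign conditions on finitely many polynomials in $(\theta,r,w)$, and let $D$ be the sum of their degrees. Fix $\theta$, and multiply those polynomials that do not vanish identically in $(r,w)$. The product is nonzero and has degree at most $D$. It vanishes on the graph of $\psi(\theta,\cdot)$, since that graph has no interior point.

By Puiseux expansion, $\psi(\theta,r)\sim cr^b$ with $b>0$. Two distinct monomials $r^iw^j$ of the product must have the same order along the graph. Thus $i+bj=i'+bj'$ with $j\ne j'$, which gives $b\ge1/D$. Take $a=1/(2D)$. $\square$

**Lemma 2.3** (Normalizability criterion). *For any model, $Z(\beta)<\infty$ if and only if $E_\beta$ is bounded below and all its sublevel sets have finite volume. If $E_\beta$ is coercive, the Gibbs law exists and has moments of all orders.*

*Proof.* Suppose $E_\beta$ is unbounded below. By Lemma 2.2, for large $r$ there is $\omega_r\in Q_n$ with $|\omega_r|\le r$ and $E_\beta(\omega_r)\le-r^a$. For some $N\ge1$ and all large $r$, we have $|\nabla E_\beta|\le r^N$ on $Q_n\cap\{|\omega|\le2r\}$. Integrating over $\omega_r+[0,r^{-N}]^n$ gives
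$$Z(\beta)\ge r^{-nN}e^{r^a-\sqrt n}\longrightarrow\infty.$$
Also $\operatorname{vol}\{E_\beta\le t\}\le e^tZ(\beta)$. Both conditions are therefore necessary. If they hold, then (S3) gives
$$Z(\beta)=\int_{\inf E_\beta}^\infty e^{-t}\operatorname{vol}\{E_\beta\le t\}\,dt<\infty.$$
In the coercive case, Lemma 2.2 applied to $\min_{|\omega|=r}E_\beta$ gives $E_\beta\ge|\omega|^a-C$, so all moments are finite. $\square$

## 3. The universality theorem

**Theorem 3.1** (Characterization of sections).

(a) *Every section of every model is convex and semialgebraic.*

(b) *For every convex semialgebraic set $S\subseteq\mathbb R^d$, there are a basic model and an injective affine map $\theta\mapsto\beta(\theta)$ such that*
$$Z(\beta(\theta))<\infty\iff\theta\in S.$$
*More precisely, $E_{\beta(\theta)}$ is coercive for $\theta\in S$ and unbounded below for $\theta\notin S$.*

The proof of (b) has three parts. We first build energies that enforce quadratic equations approximately. We then remove the resulting loss of precision, so that the energy confines the state near any prescribed closed semialgebraic set. Finally, we choose that set by convex duality.

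### 3.1. A four-coordinate cell and quadratic equations

For $y\ge0$ and $t\in\mathbb R$, let
$$Y(y,t)=\tfrac23y^{3/2}-yt+\tfrac13t_+^3.$$
Young's inequality gives $Y\ge0$, with equality at $y=t_+^2$. We also have
$$Y(\lceil t_+^2\rceil,t)\le1,\qquad y\le9t_+^2+(3Y(y,t))^{2/3}. \tag{3.1}$$
The first bound is trivial for $t\le0$. For $t>0$, it follows from $\partial_yY=\sqrt y-t\le1$ on $[t^2,t^2+1]$. The second holds because $Y\ge y^{3/2}/3$ when $y\ge9t_+^2$.

**Lemma 3.2** (The parabola cell). *Given $a,b\in\mathbb R$, put $\lambda=(1+a)/2$ and $\kappa=2\lambda-b$. For $(z,x,y_1,y_2)\in Q_4$, write*
$$e=x-z^2,\qquad \tau_1=x-\lambda+z,\qquad \tau_2=x-\lambda-z,$$
*and define*
$$W_{a,b}=z^4+\tfrac23\big(x^3+y_1^{3/2}+y_2^{3/2}\big)-y_1\tau_1-y_2\tau_2+(2\lambda^2-\kappa)x.$$
*Then*
$$W_{a,b}=e^2+ax^2+bz^2+Y(y_1,\tau_1)+Y(y_2,\tau_2)+\rho,\qquad |\rho|\le\tfrac12e^2+C. \tag{3.2}$$

*Proof.* Substitute the identities
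$$\tfrac23y^{3/2}-yt=Y(y,t)-\tfrac13t^3-\tfrac13t_-^3,\qquad \tfrac13(\tau_1^3+\tau_2^3)=\tfrac23(x-\lambda)^3+2(x-\lambda)z^2.$$
The terms in $x^3$ cancel, and the equality in (3.2) holds with
$$\rho=\tfrac23\lambda^3-\kappa e-\tfrac13\big[(\tau_1)_-^3+(\tau_2)_-^3\big].$$
If some $\tau_j$ is negative, then $x\le z+|\lambda|$ and $(\tau_j)_-\le z+|\lambda|$. In that case $z^2=x-e\le z+|\lambda|+|e|$, so $z^2\le1+2|\lambda|+2|e|$. Hence in all cases
$$|\rho|\le C(1+|e|)^{3/2}\le\tfrac12e^2+C.\qquad\square$$

The cell has the form of a model plus a linear field. Besides the parabola, it supplies arbitrary diagonal terms $ax^2+bz^2$, which (1.1) does not provide directly.

**Proposition 3.3** (Encoding quadratic equations). *Let $g_1,\dots,g_r$ be real polynomials of degree at most two in $m$ variables, and put $n=2m(m+1)$. There are a basic model on $Q_n$, a field $\beta^0$, and a function $\delta:Q_n\to[1,\infty)$ with the following properties. Here $v$ denotes the first $m$ coordinates of $\omega$.*

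(i) $\tfrac12\delta^2-C\le E_{\beta^0}\le\tfrac32\delta^2+C$.

(ii) *For each $l$,*
$$|g_l(v)|\le C\delta+C\delta\sum(\delta+v_i+v_j),$$
*where the sum runs over the pairs $i<j$ for which the monomial $v_iv_j$ occurs in $g_l$.*

(iii) $|\omega|\le C(\delta+|v|)^4$.

(iv) *Every common zero $v\in Q_m$ extends to a point $\omega\in Q_n$ with $\delta\le C$. If $v\in\mathbb N^m$, one can take $\omega\in\mathbb N^n$.*

*If the $g_l$ have rational coefficients, the model and $\beta^0$ are rational and computable in polynomial time.*

*Proof.* **Construction.** Let $I$ consist of the indices $i\le m$ and the pairs $ij$ with $i<j\le m$. For each $k\in I$, take four coordinates $(z_k,x_k,y_{k1},y_{k2})$, and set $v_i=z_i$. Let $\ell_{ij}=z_{ij}-z_i-z_j$. Let $\hat g_l$ be the affine function obtained from $g_l$ by replacing its monomials as follows:
$$v_i\mapsto z_i,\qquad v_i^2\mapsto x_i,\qquad v_iv_j\mapsto\tfrac12(x_{ij}-x_i-x_j).$$
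Put $q=\sum\ell_{ij}^2+\sum\hat g_l^2$, and let $a_k,b_k$ be the coefficients of $x_k^2,z_k^2$ in $q$. Define
$$E_{\beta^0}=\sum_{k\in I}W_{a_k,b_k}(z_k,x_k,y_{k1},y_{k2})+\Big[q-q(0)-\sum_{k\in I}(a_kx_k^2+b_kz_k^2)\Big].$$
The bracket contains only linear terms and products of distinct coordinates. Thus $E_{\beta^0}$ is a model with orders $3/2,3,4$, plus a linear field.

No two $y$-coordinates are coupled, so every coupled pair other than $(x_k,y_{kj})$ is subcritical. On the face of such an exceptional pair the energy is $\tfrac23x^3+\tfrac23y^{3/2}-xy$, and
$$xy\le\tfrac12x^3+\big(\tfrac23\big)^{3/2}y^{3/2}$$
leaves positive damping in both variables. Subcritical pairs are covered by [1, Theorem 4.1 (i)]. The model is therefore basic.

**Estimates.** Using the notation of Lemma 3.2 in each cell, define
$$\delta^2=1+q+\sum_{k\in I}\big[e_k^2+Y(y_{k1},\tau_{k1})+Y(y_{k2},\tau_{k2})\big].$$
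Summing (3.2) gives (i).

Each of $|e_k|$, $|\ell_{ij}|$, and $|\hat g_l|$ is at most $\delta$. Statement (ii) follows from $x_i-v_i^2=e_i$ and
$$\tfrac12(x_{ij}-x_i-x_j)-v_iv_j=(v_i+v_j)\ell_{ij}+\tfrac12\ell_{ij}^2+\tfrac12(e_{ij}-e_i-e_j).$$
For (iii), use $z_k\le2|v|+\delta$, then $x_k\le z_k^2+\delta$, and then the second bound in (3.1).

For (iv), take $z_{ij}=v_i+v_j$, $x_k=z_k^2$, and $y_{kj}=\lceil(\tau_{kj})_+^2\rceil$. Then $q=0$ and every $e_k=0$, so (3.1) gives $\delta^2\le1+2|I|$. The last assertion is immediate from the formulas. $\square$

### 3.2. Confinement near a prescribed set

Proposition 3.3 computes a product with an error proportional to its factors. Moreover, an approximate solution of polynomial equations can be far from every exact solution. We overcome both difficulties by carrying out the computation at a much larger scale than its input.

**Proposition 3.4** (Linear error bound). *Let $X\subseteq Q_\nu$ be nonempty, closed, and semialgebraic. There are a basic model, a field $\beta^0$, and a function $\delta\ge1$ satisfying Proposition 3.3 (i) and the following. Here $\xi$ denotes the first $\nu$ coordinates of $\omega$.*

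(a) *Every $\xi\in X$ extends to a point $\omega$ with $\delta\le C$.*

(b) *Any set on which $\xi$ and $\delta$ are bounded is bounded.*

(c) *$\operatorname{dist}(\xi,X)\le C\delta$ everywhere.*

*Proof.* **Step 1: an exact quadratic description.** By (S1), $X$ is the zero set in $Q_\nu$ of a function $\prod_i\sum_j(P_{ij})_-$ with polynomial $P_{ij}$. Write each $P_{ij}$ as a difference of polynomials with nonnegative coefficients. The function is then computed from $\xi$ and nonnegative constants by finitely many operations $a+b$, $ab$, and $(a-b)_+$.

Represent these operations by new nonnegative variables, subject respectively to
$$w=a+b;\qquad w=ab;\qquad w-w'=a-b,\quad ww'=0.$$
In each case the new variables are uniquely determined and polynomially bounded in the old ones. Finally, require the output to be zero.

We obtain polynomials $f_l$ of degree at most two whose common zero set $V\subseteq Q_M$ projects onto $X$ under the first $\nu$ coordinates. For some $C_0>0$ and $J\in\mathbb N$,
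$$\sum_{i\le M}u_i\le C_0\Big(1+\sum_{i\le\nu}u_i\Big)^{2^J}\qquad(u\in V). \tag{3.3}$$
By (S2),
$$\operatorname{dist}(u,V)^N\le C(1+|u|)^{N'}\sum_l|f_l(u)|\qquad(u\in Q_M). \tag{3.4}$$

**Step 2: the rescaled system.** Choose $L$ with $2^L\ge1+2^J(N'+1)$. Take nonnegative variables $v=(\xi,t_0,\dots,t_L,U,\sigma)$ with $U\in Q_M$, and write $T=t_L$. Apply Proposition 3.3 to the equations
$$t_0=1+\sum_{i\le\nu}\xi_i,\qquad t_{j+1}=t_j^2\quad(j<L), \tag{3.5}$$
$$\sum_{i\le M}U_i+\sigma=C_0t_JT, \tag{3.6}$$
$$U_i=T\xi_i\quad(i\le\nu), \tag{3.7}$$
$$T^2f_l(U/T)=0\quad\text{for all }l. \tag{3.8}$$
The left side of (3.8) is understood as a quadratic form in $(U,T)$. Put $R=1+\sum\xi_i$.

If $\xi\in X$, lift it to $u\in V$ and set $t_j=R^{2^j}$ and $U=Tu$. By (3.3), equation (3.6) holds with some $\sigma\ge0$. Proposition 3.3 (iv) now gives (a).

If $\xi$ and $\delta$ are bounded, Proposition 3.3 (ii) applied to (3.5) bounds each $t_j$ in turn. Applied to (3.6), it bounds $U$ and $\sigma$. Proposition 3.3 (iii) then gives (b).

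**Step 3: the error bound.** We always have $\operatorname{dist}(\xi,X)\le CR$. It is therefore enough to prove (c) when $\delta\le\eta R$, for a fixed small $\eta\in(0,1)$.

The equations (3.5) contain no product of distinct variables, so they hold with error at most $C\delta$. For small $\eta$ this gives $t_j\asymp R^{2^j}$ for all $j\le L$. In particular, $\delta$, $\xi_i$, and $t_J$ are at most $CT$. Hence (3.6) and (3.7) hold with error at most $C\delta T$. For $u=U/T$ we obtain
$$|u|\le CR^{2^J},\qquad |u_i-\xi_i|\le C\delta\quad(i\le\nu). \tag{3.9}$$
Next, Proposition 3.3 (ii) applied to (3.8) gives
$$|f_l(u)|\le\frac{C\delta(\delta+T+|U|)}{T^2}\le CR^{1+2^J-2^L}.$$
By (3.4) and the choice of $L$,
$$\operatorname{dist}(u,V)^N\le CR^{1+2^J(N'+1)-2^L}\le C.$$
Projecting to the first $\nu$ coordinates and using (3.9), we get $\operatorname{dist}(\xi,X)\le C\delta+C$. Since $\delta\ge1$, this proves (c). $\square$

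### 3.3. Proof of Theorem 3.1

A support function cannot distinguish a convex set from its closure. The next lemma provides a function that also records the boundary.

**Lemma 3.5** (A potential for a convex set). *For every convex semialgebraic $S\subseteq\mathbb R^d$, there is a continuous semialgebraic $h:\mathbb R^d\to\mathbb R$ such that $h(s)-\theta^\top s$ is coercive for $\theta\in S$ and unbounded below for $\theta\notin S$.*

*Proof.* If $S$ is empty, take $h(s)=-|s|^2$. Otherwise write $S$ as a finite union of sets
$$S_i=\{P_i=0,\ P_{ij}>0\text{ for all }j\},$$
each defined by finitely many polynomials. Put $\varphi_i(\eta)=|\eta|^2+\sum_j1/P_{ij}(\eta)$ on $S_i$ and $\varphi_i=+\infty$ elsewhere. Then $\varphi=\min_i\varphi_i$ is finite exactly on $S$, is at least $|\eta|^2$, and has compact sublevel sets. Its conjugate
$$h_0(s)=\sup_{\eta\in S}\{s^\top\eta-\varphi(\eta)\}$$
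is finite, convex, and semialgebraic, hence continuous.

We claim that $h_0(s)-\theta^\top s$ is bounded below exactly when $\theta\in S$. For $\theta\in S$ it is at least $-\varphi(\theta)$.

Conversely, suppose it is at least $-B$. By the biconjugation theorem [16, Section 12], $(\theta,B)$ lies in the closed convex hull of the epigraph of $\varphi$. Carathéodory's theorem gives a sequence of convex combinations of $d+2$ points of $S$ with
$$\sum_i\lambda_i\eta_i\to\theta,\qquad \sum_i\lambda_i\varphi(\eta_i)\le B+1.$$
Pass to a subsequence along which all weights converge. If $\lambda_i\to0$, then $|\lambda_i\eta_i|^2\le\lambda_i(B+1)\to0$. Otherwise $\eta_i$ eventually stays in a compact sublevel set of $\varphi$, so a further subsequence converges to a point of $S$. Thus $\theta$ is a convex combination of points of $S$, which proves the claim.

Apply Lemma 2.2 to
$$\psi(\theta,r)=\max_{|s|\le r}\{\theta^\top s-h_0(s)\},$$
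which tends to infinity for every $\theta\notin S$. With the resulting exponent $a$, set $h(s)=h_0(s)+|s|^{a/2}$. For $\theta\in S$,
$$h(s)-\theta^\top s\ge|s|^{a/2}-\varphi(\theta).$$
For $\theta\notin S$ and large $r$, the minimum of $h(s)-\theta^\top s$ over $|s|\le r$ is at most $r^{a/2}-r^a$, which tends to $-\infty$. $\square$

*Proof of Theorem 3.1.* **Part (a).** Hölder's inequality shows that $\mathcal N(E)$ is convex. By (S3), the pairs $(\beta,t)$ with $\operatorname{vol}\{E_\beta\le t\}<\infty$ form a semialgebraic set. Lemma 2.3 and (S1) then show that $\mathcal N(E)$ is semialgebraic. Both properties pass to sections.

**Part (b).** Take $h$ from Lemma 3.5, and apply Proposition 3.4 to the closed semialgebraic set
$$X=\{(s_+,s_-,h(s)_+,h(s)_-):s\in\mathbb R^d\}\subseteq Q_{2d+2}.$$
Write $\xi=(\xi',\xi'',\zeta',\zeta'')$ accordingly, and define $\beta(\theta)$ by
$$E_{\beta(\theta)}=E_{\beta^0}+\zeta'-\zeta''-\theta^\top(\xi'-\xi''). \tag{3.10}$$
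This map is injective and affine. At the point of $X$ with parameter $s$, the added linear term equals $h(s)-\theta^\top s$.

If $\theta\notin S$, Proposition 3.4 (a) gives for each $s$ a point with $E_{\beta(\theta)}\le C+h(s)-\theta^\top s$. The energy is therefore unbounded below.

If $\theta\in S$, let $s$ be the parameter of a point of $X$ nearest to $\xi$. Proposition 3.4 (c) gives
$$E_{\beta(\theta)}\ge\tfrac12\delta^2-C\delta-C+\big[h(s)-\theta^\top s\big].$$
On a sublevel set of the energy, $\delta$ and $s$ are therefore bounded. Then $\xi$ is bounded by Proposition 3.4 (c), and $\omega$ is bounded by Proposition 3.4 (b). The energy is coercive. Lemma 2.3 completes both cases. $\square$

**Remark 3.6** (Some sections). The theorem realizes an open disk together with any finite union of arcs and points of its boundary circle. It also realizes a single point, and the lexicographically positive vectors in $\mathbb R^d$ for any $d$. The tie-breaking rules in [1, Proposition 4.3 (a) and (c)] describe the case $d=2$ of the last set.

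### 3.4. Entropically invisible cones

In [1, Theorem 3.1], a half-line of moment targets costs no entropy, and only its endpoint is attained. For relative entropy with respect to a basic model, any closed convex semialgebraic cone can take the place of that half-line.

**Corollary 3.7.** *Let $K\subseteq\mathbb R^d$ be a nonempty closed convex semialgebraic cone. There are a Gibbs law $\pi$ of a basic model and a linear statistic $\Phi:Q_n\to\mathbb R^d$, with finite mean $m_0$, such that*
$$\mathcal I(m):=\inf\{D(g\,\|\,\pi):\mathbb E_g\Phi=m\}$$
*vanishes exactly on $m_0+K$. On that set, the infimum is attained only at $m=m_0$.*

*Proof.* Apply Theorem 3.1 (b) to the polar cone $K^\circ=\{\theta:\theta^\top k\le0\text{ for all }k\in K\}$. Let $\pi$ be the law at $\theta=0$, and put $\Phi=\xi'-\xi''$. Its mean is finite by Lemma 2.3. By (3.10), $\Lambda(\theta)=\ln\mathbb E_\pi e^{\theta^\top\Phi}$ is finite exactly on $K^\circ$.

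The function $\mathcal I$ is convex. It is finite everywhere, as uniform densities on unit cubes show, so it equals its biconjugate. Gibbs' inequality gives $\mathcal I^*\le\Lambda$. The densities proportional to $e^{\theta^\top\Phi}\pi$ on increasing boxes give the reverse inequality. Hence $\mathcal I(m)=0$ exactly when $\theta^\top m\le\Lambda(\theta)$ on $K^\circ$.

For $\theta\in K^\circ$, Jensen's inequality gives $\Lambda(\theta)\ge\theta^\top m_0$, and dominated convergence gives $\Lambda(t\theta)/t\to\theta^\top m_0$ as $t\downarrow0$. The condition is thus equivalent to $m-m_0\in K^{\circ\circ}=K$. Zero relative entropy forces $g=\pi$, which proves the last assertion. $\square$

## 4. The polyhedral regime

Curved boundaries require an attractive critical pair other than the Gaussian one.

**Theorem 4.1** (Polyhedral closure). *Suppose every attractive critical pair of a model is Gaussian. Then the closure of each of its sections is a polyhedron, possibly empty.*

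We need two known properties of copositive forms, an error bound [11] and finite generation of the zeros [12]. A joint proof is short.

**Lemma 4.2** (Zeros of a copositive form). *Let $q$ be a quadratic form that is nonnegative on $Q_m$, and let $\mathcal Z=\{v\in Q_m:q(v)=0\}$. Then the convex hull of $\mathcal Z$ is a polyhedral cone, and $q(v)\ge c\operatorname{dist}(v,\mathcal Z)^2$ on $Q_m$.*

*Proof.* Write $q(\cdot,\cdot)$ for the associated symmetric bilinear form. For each nonempty $A\subseteq\{1,\dots,m\}$, let $a_A$ minimize $q$ on the face of the unit simplex supported in $A$. First-order optimality gives $q(a_A,b)\ge q(a_A)\ge0$ for every $b$ in that face.

Given $v\in Q_m\setminus\{0\}$, subtract the largest multiple of $a_{\operatorname{supp}v}$ that leaves a nonnegative vector, and repeat. The support shrinks at each step. We obtain $v=\sum_i\lambda_ia_{A_i}$ with at most $m$ positive coefficients and nested sets $A_i$. Consequently every term of
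$$q(v)=\sum_{i,j}\lambda_i\lambda_j\,q(a_{A_i},a_{A_j})$$
is nonnegative. If $v\in\mathcal Z$, each $a_{A_i}$ belongs to $\mathcal Z$, which proves the first claim.

Let $\mu>0$ be a lower bound for all positive values among the finitely many numbers $q(a_A,a_B)$. Delete from $v$ the terms with $\lambda_i\le\sqrt{q(v)/\mu}$. For any two remaining indices, possibly equal, $q(a_{A_i},a_{A_j})=0$, since otherwise one term of the sum would exceed $q(v)$. The remaining vector lies in $\mathcal Z$ and is within $m\sqrt{q(v)/\mu}$ of $v$. $\square$

*Proof of Theorem 4.1.* Let $\mathcal B=\{\beta:\inf E_\beta>-\infty\}$. It contains $\mathcal N(E)$ by Lemma 2.3, so we may assume that it is nonempty.

**Step 1: necessary conditions.** No attractive pair is supercritical. Otherwise every $E_\beta$ would tend to $-\infty$ along $\omega_i=t^{1/p_i}$, $\omega_j=t^{1/p_j}$, with the other coordinates zero.

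Let $G=\{i:p_i=2\}$, and let $q$ be the restriction of $E$ to the face supported in $G$. This quadratic form must be nonnegative there. Let $\mathcal Z$ be its zero set on that face, with $\mathcal Z=\{0\}$ if $G$ is empty. For $j\notin G$, put $\ell_j(v)=\sum_{i\in G}\gamma_{ij}v_i$, and let $\mathbf e_j$ be the $j$th unit vector. For $v\in\mathcal Z$ and $s,t\ge0$,
$$E_\beta(tv)=t\beta^\top v,\qquad E_\beta(tv+s\mathbf e_j)=t\big(\beta^\top v-s\ell_j(v)\big)+E_\beta(s\mathbf e_j).$$
Thus every $\beta\in\mathcal B$ is nonnegative on $\mathcal Z$, and every $\ell_j$ is nonpositive on $\mathcal Z$.

**Step 2: sufficiency.** Let $\beta$ be nonnegative on $\mathcal Z$. Write $\omega_G$ for the part of $\omega$ supported in $G$, and put $\rho=\operatorname{dist}(\omega_G,\mathcal Z)$. Then $\beta^\top\omega_G\ge-C\rho$ and $\ell_j(\omega_G)\le C\rho$. If $p_j<2$, we even have $\ell_j(\omega_G)\le0$, because the pairs involved are supercritical.

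Put $H=\rho^2+\sum_{j\notin G}\omega_j^{p_j}$. Lemma 4.2 gives
$$E_\beta\ge cH-C\Big(\rho+\sum_{j\notin G}\omega_j+\rho\sum_{p_j>2}\omega_j+{\sum}'\,\omega_i\omega_j\Big),$$
where the last sum runs over attractive pairs outside $G$. These pairs are subcritical by the hypothesis and Step 1. Each monomial in parentheses is therefore at most a power of $H$ with exponent in $(0,1)$, so $E_\beta$ is bounded below. Hence $\mathcal B$ is the dual cone of $\mathcal Z$, which is polyhedral by Lemma 4.2.

**Step 3: sections.** Let $\Sigma$ be a nonempty section, and let $\Sigma'\supseteq\Sigma$ be the polyhedron $\{\theta:\beta(\theta)\in\mathcal B\}$. Fix $\theta_0\in\Sigma$ and $\theta_1\in\Sigma'$. For $0\le t<1$ and $\theta_t=(1-t)\theta_0+t\theta_1$,
$$E_{\beta(\theta_t)}\ge(1-t)E_{\beta(\theta_0)}-C.$$
Lemma 2.3 gives $\theta_t\in\Sigma$. Therefore $\overline\Sigma=\Sigma'$. $\square$

## 5. Examples

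In both examples we minimize the energy over the coordinates other than $x$. Those coordinates are bounded on a sublevel set once $x$ is. By Lemma 2.3, a coercive minimum therefore gives convergence, and a minimum that is unbounded below gives divergence.

**Example 5.1** (Every non-Gaussian critical pair can produce curvature). Fix a rational $p>2$, put $r=p-1$, and let $p',r'$ be the conjugate exponents. On $Q_5$, take
$$E=\sum_{i=1}^2\Big(\frac{x_i^p}{p}+\frac{y_i^{p'}}{p'}-x_iy_i\Big)+\frac{w^{r'}}{r'}-w(x_1+x_2).$$
The only attractive critical pairs are $(x_i,y_i)$, since the pairs $(x_i,w)$ are subcritical. Put the field $\theta_i/r$ on $y_i$ and no field elsewhere. Minimizing over $y$ and $w$ gives
$$\sum_{i=1}^2\frac{x_i^p-(x_i-\theta_i/r)_+^p}{p}-\frac{(x_1+x_2)^r}{r}=\frac{\theta_1x_1^r+\theta_2x_2^r-(x_1+x_2)^r}{r}+O(1+|x|^{r-1}).$$
This is coercive if the leading form is positive on $Q_2\setminus\{0\}$, and unbounded below if that form takes a negative value. By Hölder's inequality, the closure of the section is
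$$\big\{\theta\in(0,\infty)^2:\ \theta_1^{-1/(p-2)}+\theta_2^{-1/(p-2)}\le1\big\}.$$
This set is not a polyhedron. Thus Theorem 4.1 fails if any one non-Gaussian pair of conjugate orders is admitted.

**Example 5.2** (No semidefinite representation with orders $3/2$ and $3$). A *spectrahedral shadow* is a projection of the solution set of a linear matrix inequality. This class is preserved by affine images, conic hulls, and closures [17, Chapter 3]. The cone of copositive $5\times5$ matrices is not a spectrahedral shadow [14].

Let $I$ consist of the five indices $i\le5$ and the ten pairs $ij$ with $i<j\le5$. Put
$$P(x)=\sum_{i<j}(x_{ij}-x_i-x_j)^2,$$
and let $d_k$ be the coefficient of $x_k^2$ in $P$. On $Q_{30}$, take
$$E=\sum_{k\in I}\Big(\tfrac13x_k^3+\tfrac23y_k^{3/2}-x_ky_k\Big)+P(x)-\sum_{k\in I}d_kx_k^2.$$
This model consists of fifteen copies of the equality case of [1, Proposition 4.3], joined by subcritical couplings. *Its set $\mathcal N(E)$ is not a spectrahedral shadow.*

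To prove this, write the fields on $x_k$ and $y_k$ as $b_k$ and $d_k+\theta_k$. Minimizing over $y$ gives
$$P(x)+\sum_k\theta_kx_k^2+\sum_k\big(b_k-(d_k+\theta_k)^2\big)x_k+O(1).$$
If the quadratic part is negative somewhere on $Q_{15}$, this is unbounded below for every $b$. Otherwise it is coercive when all $b_k$ are large. Hence
$$\mathcal D=\Big\{\theta:\ P(x)+\sum_k\theta_kx_k^2\ge0\text{ on }Q_{15}\Big\}$$
is an affine image of $\mathcal N(E)$.

The map sending $\theta$ to
$$A_\theta(u)=\sum_i\theta_iu_i^2+\sum_{i<j}\theta_{ij}(u_i+u_j)^2$$
is a linear isomorphism onto the quadratic forms in five variables. For $\theta\in\mathcal D$, restriction to $\{P=0\}$ shows that $A_\theta$ is copositive.

Conversely, suppose $A_\theta$ is strictly copositive. On the unit simplex of $Q_{15}$, the sum $\sum\theta_kx_k^2$ is positive near $\{P=0\}$, and $P\ge c$ elsewhere. So $t\theta\in\mathcal D$ for small $t>0$. The closed conic hull of $\mathcal D$ is therefore linearly isomorphic to the $5\times5$ copositive cone, and the claim follows.

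## 6. The decision problem on the orthant and on the lattice

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP. The class $\forall\mathbb R$ consists of the complementary problems.

**Theorem 6.1** (Lower bounds). *Consider basic models with rational coefficients and rational fields.*

(a) *Deciding whether $Z(\beta)<\infty$ is $\forall\mathbb R$-hard under polynomial-time many-one reductions. In particular, it is not in co-NP unless $\mathrm{NP}=\exists\mathbb R$.*

(b) *There is a fixed $n$ for which no algorithm decides whether $\sum_{\omega\in\mathbb N^n}e^{-E_\beta(\omega)}<\infty$.*

*Proof.* **Part (a).** It is $\exists\mathbb R$-complete to decide whether rational polynomials $f_l$ of degree at most two have a common zero in the closed unit ball [10, Lemma 3.9]. Given such polynomials, consider the homogeneous quadratic system
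$$T^2f_l\big((U'-U'')/T\big)=0\quad\text{for all }l,\qquad |U'|^2+|U''|^2+\sigma^2=T^2$$
in nonnegative variables $v=(U',U'',\sigma,T)$. A nonzero solution has $T>0$ and yields the common zero $(U'-U'')/T$ in the unit ball. Conversely, such a zero $u$ yields a solution with $U'=u_+$, $U''=u_-$, and $T=1$.

Apply Proposition 3.3 to this system, with polynomials $g_l$, and set $E_\beta=E_{\beta^0}-T$.

If a nonzero solution exists, its positive multiples extend to points with $\delta\le C$ and $T\to\infty$. The energy is unbounded below, so $Z(\beta)=\infty$.

Otherwise, compactness and homogeneity give $\max_l|g_l(v)|\ge c|v|^2$ on the orthant. Proposition 3.3 (ii) yields $|v|^2\le C\delta(\delta+|v|)$, so $|v|\le C\delta$. Then $E_\beta\ge\frac12\delta^2-C\delta-C$ and $|\omega|\le C\delta^4$. The energy is coercive, so $Z(\beta)<\infty$.

**Part (b).** By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is a fixed $M$ such that no algorithm decides whether integer polynomials $f_l$ of degree at most two have a common zero in $\mathbb N^M$. To obtain this form, take a Diophantine representation of a recursively enumerable nonrecursive set and introduce variables for the intermediate products.

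Given the $f_l$, take nonnegative scalar variables $t,t',T,\sigma,\sigma'$ and vectors $U,w,s\in Q_M$. Apply Proposition 3.3 to
$$t'=t^2,\qquad T=(t')^2,\qquad \sum_is_i+\sigma'=t',\qquad w_i^2=T^2+2U_i+s_i\quad(i\le M), \tag{6.1}$$
$$\sum_iU_i+\sigma=tT,\qquad T^2f_l(U/T)=0\quad\text{for all }l, \tag{6.2}$$
and use the field $\beta^0$. The dimension $n$ depends only on $M$.

Suppose $u\in\mathbb N^M$ is a common zero. Each integer $t\ge1+\sum u_i$ gives a nonnegative integer solution with $U=Tu$, $w_i=T+u_i$, and $s_i=u_i^2$. By Proposition 3.3 (i) and (iv), infinitely many lattice points have energy at most $C$. The sum diverges.

Now suppose there is no such zero. We show that, for a sufficiently small $\eta>0$, no lattice point satisfies $\delta\le\eta t$. The constants below are independent of $\eta$ once it is small.

At such a point $t\ge1/\eta$. The equations (6.1) contain no product of distinct variables, so they hold with error at most $C\delta$. Hence $t'\asymp t^2$, $T\asymp t^4$, and $s_i\le Ct^2$. For $u=U/T$, Proposition 3.3 (ii) applied to (6.2) gives
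$$|u|\le Ct,\qquad |f_l(u)|\le\frac{C\delta(\delta+T+|U|)}{T^2}\le Ct^{-2}.$$
The integers $k_i=w_i-T$ satisfy
$$k_i(w_i+T)=2Tk_i+k_i^2=2U_i+O(t^2).$$
Since $w_i+T\ge T$, the first expression gives $|k_i|\le Ct$. The second then gives $|k_i-u_i|\le Ct^{-2}$. The gradient of $f_l$ is $O(t)$ between $u$ and $k$, so $|f_l(k)|\le C/t\le C\eta$. For small $\eta$, integrality forces $k_i\ge0$ and $f_l(k)=0$ for all $i$ and $l$. This is a contradiction.

Thus $t\le C\delta$ at every lattice point. The error bounds for (6.1) and the first equation of (6.2) successively bound $t',T,s,\sigma',U,\sigma,w$ by $C\delta^5$. Proposition 3.3 (iii) gives $|\omega|\le C\delta^{20}$. Therefore $E_{\beta^0}\ge c|\omega|^{1/10}-C$ on $\mathbb N^n$, and the sum converges. $\square$

## 7. Discussion, limitations, and open problems

In two dimensions, Gaussian and non-Gaussian critical pairs behave similarly: On the equality manifold, the normalizing fields have a half-plane as their closure. They behave very differently inside larger models. Without attractive non-Gaussian critical pairs, linear inequalities describe the closure of every section. With them, the fields on one layer of coordinates become damping coefficients for the next, and subcritical couplings can decide normalizability. Theorem 3.1 shows that convexity and semialgebraicity are then the only restrictions on sections.

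The general construction uses quantifier elimination and Łojasiewicz exponents, and we have not estimated its dimension. Three questions remain.

1. Is a single conjugate pair of orders ever universal? Example 5.2 rules out semidefinite descriptions for $(3/2,3)$, but Lemma 3.2 also uses the order $4$.
2. Which sections occur when all couplings are nonnegative? Example 5.1 shows that they can be curved, while our universal models need repulsion.
3. Does the problem in Theorem 6.1 (a) belong to $\forall\mathbb R$? The difficulty is the finite-volume condition in Lemma 2.3.

## 8. Conclusions

For rational damping orders, the linear description of normalizing fields in [1] persists in every dimension, up to closure, when every attractive critical pair is Gaussian. It can fail for each other pair of conjugate orders. With the orders $3/2$, $3$, and $4$, every convex semialgebraic set occurs as a section, even though all two-coordinate restrictions are normalizable for every field. In the same class, with rational coefficients, deciding normalizability is $\forall\mathbb R$-hard for continuous variables and undecidable for count variables.
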